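# How Top-K Routing Condenses: Early Training of a Fine-Grained, Maximally Scale-Stable Mixture-of-Experts Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theories of Mixture-of-Experts (MoE) training replace top-$K$ selection by a threshold on the router logits. This presumes that a negligible fraction of the experts lies on the threshold. We prove that training can destroy this property.

We study one MoE block in the Maximally Scale-Stable Parameterization (MSSP), with fixed expert width and $N\asymp M\asymp K$. The block has sigmoid gates, a bounded smooth activation and a random readout. All weights are trained by full-batch gradient descent on finitely many non-parallel unit inputs.

For every input with a nonzero label, a positive fraction of the experts *condenses* onto the threshold. At short times $t$ this fraction grows linearly, at a rate that we compute exactly. The condensed experts keep switching on and off. As a result, an average step changes the block output by $\Theta(\sqrt t)$ in root mean square, **however small the learning rate**. Logit noise that vanishes with the learning rate changes a positive fraction of the routing decisions. For nearly orthogonal inputs and a slowly trained embedding, such noise also shifts the prediction by an amount of order $t$, which bounds the order of everything learned so far. No continuous-time limit of this model satisfies the hard-threshold closure.

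## 1 Introduction

Hyperparameters are expected to transfer when networks of different sizes approximate a common limit. For MoEs, Vankadara et al. (2026) found that the maximal update parameterization ($\mu$P) leaves parts of the expert aggregate vanishing with scale. They introduced MSSP to restore those parts.

In their fine-grained Regime II, MSSP enlarges each expert's initial output to order $\sqrt M$, where $M$ is the number of experts. They argue that this is harmless, because averaging over independent experts cancels the enlargement. That cancellation concerns a given set of active experts. Under top-$K$ routing the set changes during training, and backpropagation does not see the change.

Existing dynamical mean field theories (DMFTs) handle selection under gradient flow by introducing a threshold $\tau$ for the limiting logit $\psi$ (Vankadara et al., 2026; Jiang et al., 2026):

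$$
m=\mathbf 1\{\psi>\tau\}\quad\text{or}\quad m=\mathbf 1\{\psi\ge\tau\},\qquad \mathbb E\,m=\rho:=\lim K/M. \tag{1}
$$

This closure is valid for Gaussian initial logits. Its later validity is an assumption about training, which raises the question:

> *Does top-K training under MSSP approach a continuous evolution of the features as the model grows and the learning rate shrinks?*

**Main Contributions.** We answer this negatively for the single-block model of Section 2. The failure occurs on every sufficiently short initial time interval.

- **An exact condensation law.** We determine the initial speed of the threshold, the rate at which experts accumulate on it, and the active share of those experts.
- **Feature updates that do not shrink with the learning rate.** Over a short horizon $t$, an average step flips $\Theta(tM)$ routing decisions and changes the features by $\Theta(\sqrt t)$.
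- **Sensitivity to vanishing noise.** We compute the effect of small logit noise on the routing and on the time-averaged prediction. The leading terms do not depend on the noise level.
- **Failure of the threshold closure.** At a fixed short horizon, (1) fails for every deterministic limit of the logit distribution. This holds for all relative rates of $N\to\infty$ and $\eta\to0$.

**Closest work.** The two DMFTs above are derived formally. Tran Huu et al. (2026) prove that ties among many experts are negligible by volume, and that a diffusing input almost surely leaves its routing cell through a tie of just two experts. We show that gradient descent drives $\Theta(M)$ logits toward a common tie. Appendix B discusses further work and credits the tools we use.

## 2 Setting: Architecture and Scaling Regime

**Data and shape.** Fix unit vectors $x_1,\dots,x_P\in\mathbb R^D$, no two parallel, and real labels $y_\mu$. Fix the expert width $N_e$ and constants $\kappa>0$ and $\rho\in(0,1)$. The network has width $N$ and $M=\kappa N$ experts, of which $K=\lfloor\rho M\rfloor$ are active.

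**MoE architecture.** The weights are $W\in\mathbb R^{N\times D}$, $Q\in\mathbb R^{M\times N}$, $U_i\in\mathbb R^{N_e\times N}$, $V_i\in\mathbb R^{N\times N_e}$ and $w\in\mathbb R^N$. The forward pass is

$$
h_\mu=Wx_\mu,\qquad \psi_\mu=\frac{Qh_\mu}{\sqrt N},\qquad z_{i\mu}=\frac{U_ih_\mu}{\sqrt N},
$$

$$
o_\mu=\frac1{\sqrt M}\sum_{i=1}^M m_{i\mu}\,\sigma(\psi_{i\mu})\,V_i\varphi(z_{i\mu}),\qquad f_\mu=\frac{w\cdot o_\mu}{N}.
$$

The mask $m_\mu\in\{0,1\}^M$ selects the $K$ largest logits, with ties broken arbitrarily. The gate $\sigma$ is the logistic function. The activation $\varphi$ is bounded, is nonzero almost everywhere, and has a bounded Lipschitz derivative. An example is $\tanh$.

**Training.** All entries start as independent standard Gaussians. Each weight group $\theta\in\{W,Q,U,V,w\}$ follows

$$
\theta(k+1)=\theta(k)-\eta N\lambda_\theta\nabla_\theta\mathcal L,\qquad \mathcal L=\tfrac12\sum_\mu(f_\mu-y_\mu)^2,
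$$

with fixed multipliers $\lambda_\theta>0$. As usual, masks are held constant when differentiating.

Up to constant multipliers, this is Regime II of MSSP for SGD (Vankadara et al., 2026, Table 1). Indeed, use the aggregation factor $1/K$ and absorb the other prefactors into the weights. The five groups then have initial standard deviations of orders $1,N^{-1/2},N^{-1/2},M^{1/2},N^{-1}$ and learning rates of orders $N,1,1,MN,N^{-1}$.

**Notation.** We follow any input with a nonzero label and number it $1$. We write $\psi_i(k),m_i(k),o(k),f(k)$ for its quantities, and $\tau(k)$ for its $K$-th largest logit. Let $q$ be the upper $\rho$-quantile of the standard normal law, and let $p$ be the normal density at $q$. Finally, $\|o\|_{\rm RMS}=|o|/\sqrt N$.

## 3 Condensation at the Routing Threshold and Its Consequences

**The mechanism.** An expert receives gradient from an input only while it is selected. Its logit therefore has one velocity $u$ when inactive and another velocity $u+v$ when active. Suppose the threshold moves at speed $c$. On the event

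$$
\mathcal S=\{u+v<c<u\},
$$

the logit approaches the threshold from both sides and cannot leave. To keep pace, the expert must be active for a fraction $m^*=(u-c)/|v|$ of the steps.

MSSP enters twice. It makes $v$ a symmetric random variable of order one at initialization, so trapping starts immediately. It also makes the experts contribute nearly orthogonal vectors of RMS size $M^{-1/2}$, so exchanging $tM$ of them changes the output by $\sqrt t$.

**The constants.** Let $\xi_\mu=(\psi_\mu,z_\mu)\in\mathbb R^{1+N_e}$ be centered jointly Gaussian vectors with $\mathbb E\,\xi_\mu\xi_\nu^\top=(x_\mu\cdot x_\nu)I$. Independently, let $b\sim\mathcal N(0,I_{N_e})$ and $Z\sim\mathcal N(0,1)$. Put

$$
F(\xi,b)=\sigma(\psi)\,b\cdot\varphi(z),\qquad \chi=\frac{\lambda_Q+\lambda_W}{\sqrt\kappa},
$$

$$
\varsigma^2=\mathbb E\Big|\sum_\nu y_\nu(x_1\cdot x_\nu)\mathbf 1\{\psi_\nu>q\}\nabla_\xi F(\xi_\nu,b)\Big|^2 .
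$$

Now condition on $\psi_1=q$ and define

$$
v=\chi y_1\,\partial_\psi F(\xi_1,b),\qquad
u=\chi\sum_{\nu\ne1}y_\nu(x_1\cdot x_\nu)\mathbf 1\{\psi_\nu>q\}\,\partial_\psi F(\xi_\nu,b)+\lambda_W\varsigma Z. \tag{2}
$$

Let $c$ be the unique solution of the flux balance

$$
\mathbb E(u-c)_+=\mathbb E(c-u-v)_+ . \tag{3}
$$

Set

$$
\alpha=p\,\mathbb E[|v|;\mathcal S],\qquad
\beta=\frac{\mathbb E[u-c;\mathcal S]}{\mathbb E[|v|;\mathcal S]},\qquad
\Gamma=\frac{\sqrt\kappa\,(1+e^q)\,p}{2\chi}\,\mathbb E[v^2(\beta-m^*);\mathcal S]. \tag{4}
$$

To test robustness, we also evaluate the network at step $k$ with logits $\psi_i(k)+\varepsilon G_i$. Here $G\sim\mathcal N(0,I_M)$ is independent of training and never enters it. Denote the resulting mask and prediction by $\tilde m(k)$ and $\tilde f(k)$.

> **Result 1 (Condensation under MSSP).** In the setting of Section 2, $\alpha>0$ and $0<\beta<1$. Train for $n=t/\eta$ steps, along any sequence with
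>
> $$t\to0,\qquad Nt^2\to\infty,\qquad \eta/\varepsilon\to0,\qquad \varepsilon/t\to0.$$
>
> Let $s$ be uniform on $[0,1]$, independent of everything else, and put $k_s=\lfloor ns\rfloor$. The following limits hold in probability.
>
> **(a) Threshold.** $\max_{k\le n}|\tau(k)-q-ck\eta|/t\to0$.
>
> **(b) Condensate.** At step $k_s$, the numbers of active and inactive experts within $\varepsilon$ of the threshold, divided by $tM$, tend to $\beta\alpha s$ and $(1-\beta)\alpha s$.
>
> **(c) Switching.** For a constant $C$ independent of the sequence, with probability tending to one, both
>
> $$\frac1n\sum_{k<n}\frac{\#\{i:m_i(k+1)\ne m_i(k)\}}{M}\quad\text{and}\quad\frac1n\sum_{k<n}\|o(k+1)-o(k)\|_{\rm RMS}^2$$
>
> lie in $[t/C,\,Ct]$. Moreover, $\max_{k\le n}|f(k)-f(0)|\le Ct$.
>
> **(d) Noise.**
>
> $$\frac{\#\{i:\tilde m_i(k_s)\ne m_i(k_s)\}}{tM}\to2\beta(1-\beta)\alpha s,\qquad \frac1{nt}\sum_{k<n}y_1\big(f(k)-\tilde f(k)\big)\to\Gamma .$$
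>
> With the other parameters fixed, $\Gamma>0$ whenever $\lambda_W$ and the overlaps $|x_1\cdot x_\nu|$, $\nu\ne1$, are small enough. The noise then moves the averaged prediction away from the label.

The learning rate $\eta$ and the window $\varepsilon$ may be arbitrarily small compared with both $t$ and $1/N$. This uniformity gives a statement at fixed horizons.

> **Result 2 (Failure of the threshold closure).** In the same setting there are $t_0,c_1>0$ with the following property. Fix $t\in(0,t_0]$, and let $N\to\infty$ and $\eta=t/n\to0$ at any relative rates. For all sufficiently late terms, with probability at least $0.99$ over the initialization and $s$:
>
> - the bounds of Result 1(c) hold;
> - at step $k_s$, at least $c_1tM$ active and $c_1tM$ inactive experts lie within $\sqrt\eta$ of the threshold.
>
> Suppose also that, for almost every $s$, the empirical law of the logits at step $k_s$ converges weakly in probability to a deterministic law $\pi_s$. Then, for a set of $s$ of measure at least $0.99$, no threshold satisfies (1) under $\pi_s$.

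If every expert is active, one step changes $o$ by $O(\eta)$ in RMS norm, by the step bound in Lemma C.1. With top-$K$ routing, the mean squared change stays above $t/C$ as $\eta\to0$.

## 4 Self-Consistent Dynamics of the Threshold

Result 1 follows from a deterministic theorem about top-$K$ selection, which we state independently of the network.

Consider a sequence of finite particle systems, indexed by $i\in I$. Each particle has mass $\omega\to0$, and the number of steps is $n\to\infty$. Positions and binary masks satisfy

$$
X_i(k+1)-X_i(k)=\frac{u_i+v_im_i(k)+e_i(k)}n. \tag{5}
$$

The number of active particles is constant in $k$. There is a threshold $T(k)$ such that active particles satisfy $X_i(k)\ge T(k)$ and inactive particles satisfy $X_i(k)\le T(k)$. We assume:

- **(H1)** $T(0)\to0$ and $|T(k)|\le C_0$.
- **(H2)** The measures $\omega\sum_i\delta_{(X_i(0),u_i,v_i)}$ converge weakly, together with their second moments, to a finite measure $\Lambda_0$ with finite second moments, given by
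$$\int\Psi\,d\Lambda_0=p\,\mathbb E\int_{-R}^R\Psi(x,u,v)\,dx .$$
Here $p>0$, and $(R,u,v)$ is random with $R\ge C_0+1+\max(|u|,|u+v|)$.
- **(H3)** $\max_k\omega\sum_i e_i(k)^2\to0$.

Define $c,\mathcal S,m^*,\alpha,\beta$ from this law of $(u,v)$ as before. The initial conditions that will be trapped by time $s$ form the set

$$
\mathcal C_s=\{(x,u,v):\ u+v<c<u,\ \ (c-u)s\le x\le(c-u-v)s\}.
$$

Write $\mathcal C(k)=\{i:(X_i(0),u_i,v_i)\in\mathcal C_{k/n}\}$.

> **Result 3 (Threshold dynamics).** Assume (H1)–(H3). Suppose that $u$ and $u+v$ have no atoms and that $\mathbb P(\mathcal S)>0$. Then:
>
> 1. $\max_k|T(k)-ck/n|\to0$.
> 2. If $k/n\to s$, then $\omega|\mathcal C(k)|\to\alpha s$ and $\omega\sum_{\mathcal C(k)}m_i(k)\to\beta\alpha s$. Also,
> $$\lim_{\delta\downarrow0}\limsup\ \omega\,\#\{i\notin\mathcal C(k):|X_i(k)-T(k)|\le\delta\}=0.$$
> 3. $\frac\omega n\sum_{k<n}\sum_{\mathcal C(k)}v_i\,(m_i(k)-m_i^*)\to0$.
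> 4. If $n\bar\varepsilon\to\infty$, then $\frac\omega n\sum_{k<n}\#\{i\in\mathcal C(k):|X_i(k)-T(k)|>\bar\varepsilon\}\to0$.
> 5. The lower limit of $\frac\omega n\sum_{k<n}\#\{i:m_i(k+1)\ne m_i(k)\}$ is at least a positive constant depending only on $\Lambda_0$.

In this limit the binary mask becomes an occupancy. It equals $1$ above the threshold, $0$ below it, and $m^*$ on it. The value $m^*$ depends on the particle's velocities, so its position alone does not determine its activity.

## 5 Discussion and Future Work

Maximal scale stability controls how each term depends on model size, and our results do not contradict its width exponents. They show that, in the model studied here, those exponents do not ensure continuity in training time. The factor $\sqrt M$ cancels in the aggregate, but it also makes the switching of tied experts visible in the features.

A continuous-time DMFT for this model must allow an atom at the threshold and expert-dependent occupancies. Constructing one for all times is a natural next problem. Condensation may also contribute to the routing fluctuations reported by Dai et al. (2022), although we have not tested this.

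**Limitations.** We treat one block, a short initial time interval, full-batch training and the training inputs. There is no load-balancing term. Statements at the scale $\varepsilon$ concern a typical step or a time average.

The readout has the standard deviation $1/N$ prescribed in the MSSP table. The experiments of Vankadara et al. mostly use a zero readout, which we do not cover. We also prove nothing about Adam, $\mu$P or Regime III. The versions of (1) written out in the two DMFT papers concern other parameterizations or gates. Result 2 shows that the closure cannot be carried over to the present model, and leaves those other cases open.

## References

- Atar, Biswas, Kaspi and Ramanan (2018). A Skorokhod map on measure-valued paths with applications to priority queues. *Ann. Appl. Probab.* 28.
- Bayati and Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.
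- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325.
- Candès and Tao (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory* 51.
- Chaintron, Chizat and Maass (2026). ResNets of all shapes and sizes. arXiv:2603.18168.
- Dai et al. (2022). StableMoE: Stable routing strategy for mixture of experts. *ACL*.
- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Filippov (1988). *Differential Equations with Discontinuous Righthand Sides*.
- Jiang, Bordelon, Pehlevan and Hanin (2026). Hyperparameter transfer with mixture-of-expert layers. arXiv:2601.20205.
- Liang, Zhang, Li and Yang (2026). StaVER: A probabilistic formulation for stable routing in mixture-of-experts. arXiv:2612.31670.
- Mustafi, Mukherjee and Sriperumbudur (2026). Move on Muon. arXiv:2605.23871.
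- Tran Huu et al. (2026). Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036.
- Utkin (1992). *Sliding Modes in Control and Optimization*.
- Vankadara, Haas, Hayward, Bordt and Breccia (2026). How to scale mixture-of-experts: From $\mu$P to the maximally scale-stable parameterization. arXiv:2605.14200.
- Weber and Weiss (1990). On an index policy for restless bandits. *J. Appl. Probab.* 27.

# Appendix

## A Roadmap

Appendix C derives (5) and (H1)–(H3) from the network. Appendix D proves Result 3 and can be read on its own. Appendix E deduces Results 1 and 2.

Constants $C$ depend only on the fixed quantities of Section 2. Bounds for the network hold with probability tending to one, simultaneously for all steps up to $n$.

## B Detailed Related Work

**Scaling limits and routing.** Chaintron et al. (2026) prove quantitative limits for smooth residual networks over a bounded number of steps. Here the forward pass is discontinuous and the number of steps is unbounded. Liang et al. (2026) relate routing instability to small logit margins. Mustafi et al. (2026) remark that exact hard routing leads to a differential inclusion. Our results show that training creates vanishing margins for a positive fraction of the experts, and determine that fraction.

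**Discontinuous dynamics.** Trapping on a discontinuity is the classical sliding motion of Filippov (1988), and $m^*$ is the equivalent control of Utkin (1992). System (5) also resembles priority policies for restless bandits and queues (Weber and Weiss, 1990; Atar et al., 2018). In our setting the switching surface must itself be determined from infinitely many particle types, both attracting and repelling.

**Tools.** We use Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014) once, at initialization. Restricted isometry (Candès and Tao, 2005) then controls all later mask changes simultaneously, so our estimates do not deteriorate with the number of steps.

## C Signal Propagation Analysis

### C.1 Preliminaries

Stack $Q,U_1,\dots,U_M$ into a matrix $A$, and let $V=[V_1,\dots,V_M]$. Put $\xi_\mu=Ah_\mu/\sqrt N$ and $b=V^\top w/\sqrt N$. Their blocks for expert $i$ are $\xi_{i\mu}=(\psi_{i\mu},z_{i\mu})$ and $b_i$. Then

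$$
f_\mu=(NM)^{-1/2}\sum_i m_{i\mu}F(\xi_{i\mu},b_i).
$$

Let $\Delta_\mu=y_\mu-f_\mu$ and $g_{i\mu}=m_{i\mu}\nabla_\xi F(\xi_{i\mu},b_i)$. Omitting the multipliers $\lambda_\theta$, one step adds the following to $A$, $W$, $V_i$ and $w$, respectively:

$$
\frac\eta{\sqrt M}\sum_\nu\Delta_\nu g_\nu h_\nu^\top,\quad
\frac\eta{\sqrt M}\sum_\nu\Delta_\nu A^\top g_\nu x_\nu^\top,\quad
\frac\eta{\sqrt M}\sum_\nu\Delta_\nu m_{i\nu}\sigma(\psi_{i\nu})\,w\,\varphi(z_{i\nu})^\top,\quad
\eta\sum_\nu\Delta_\nu o_\nu. \tag{6}
$$

From now on, network quantities without a time argument are taken at initialization. We use three standard facts.

**(F1)** The singular values of a standard Gaussian $d\times d'$ matrix with $d\le d'$ lie within $\sqrt d+\lambda$ of $\sqrt{d'}$, with probability at least $1-2e^{-\lambda^2/2}$ (Davidson and Szarek, 2001). Hence $A,V,W,w$ have operator norms at most $C\sqrt N$. Since $t^{1/3}\sqrt{\log(1/t)}=o(t^{0.3})$, a union bound over row sets also gives

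$$
\|H_BH_B^\top/N-I\|\le t^{0.3}\qquad\text{for }H\in\{A,V^\top\}\text{ and all }|B|\le Ct^{2/3}M. \tag{7}
$$

**(F2)** Given $W$ and $w$, the tuples $(\xi_{i1},\dots,\xi_{iP},b_i)$ are i.i.d. Gaussian. Their covariance is within $O_{\mathbb P}(N^{-1/2})$ of the one in Section 3. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of each $\psi_\mu$ is uniformly within $O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(t)$ of the standard normal one.

**(F3)** Hölder's inequality and $\sum_i|b_i|^{20}\le CM$ give, for every set $B$ of experts,

$$
\sum_{i\in B}|b_i|^2\le CM\,(|B|/M)^{0.9}.
$$

The same bound holds for a standard Gaussian vector in place of $b$.

Define $\bar m_{i\mu}=\mathbf 1\{\psi_{i\mu}>q\}$ and $j_{i\mu}=\nabla_\xi F(\xi_{i\mu},b_i)$. Masks multiply vectors expert by expert.

### C.2 Forward and backward bounds

**Lemma C.1.** Each step changes $A,V,W,w$ by at most $C\eta\sqrt N$ in Frobenius norm. The vectors $h_\mu(k),\xi_\mu(k),b(k)$ stay within $Ct\sqrt N$ of their initial values. Every threshold stays within $Ct^{2/3}$ of $q$, and $m_\mu(k)$ differs from $\bar m_\mu$ in at most $Ct^{2/3}M$ entries. Finally,

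$$
|f_\mu(k)|\le Ct^{0.6},\qquad |g_\mu(k)-m_\mu(k)j_\mu|\le Ct^{0.6}\sqrt N. \tag{8}
$$

*Proof.* While the operator norms are at most twice their initial bounds, we have $|b(k)|,|g_\mu(k)|,|o_\mu(k)|\le C\sqrt N$ and $|f_\mu(k)|\le C$. The step bound then follows from (6). Since $t\to0$, induction keeps the operator norms in this range. This also gives the displacement bounds.

By Chebyshev's inequality, at most $Ct^{2/3}M$ logits of any input have moved by more than $t^{2/3}$. Together with (F2), this proves the claims about thresholds and masks.

The initial prediction computed with $\bar m_\mu$ is $O_{\mathbb P}(N^{-1/2})$, because the $b_i$ are centered and independent of the $\xi_{i\mu}$ given $W,w$. Changing the mask costs at most $C(t^{2/3})^{0.95}\le Ct^{0.6}$, by (F3) and Cauchy–Schwarz. Changing $\xi_\mu$ and $b$ costs at most $Ct$. This proves the first bound in (8).

For the second,

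$$
|g_{i\mu}(k)-m_{i\mu}(k)j_{i\mu}|\le C|b_i(k)-b_i|+C|b_i|\min\{1,|\xi_{i\mu}(k)-\xi_{i\mu}|\}.
$$

The first term has squared sum at most $CMt^2$. In the last term, indices with $|b_i|\le t^{-0.4}$ contribute at most $CMt^{1.2}$ to the squared sum. The remaining indices contribute at most $Ct^{7.2}\sum_i|b_i|^{20}$. ∎

### C.3 The velocity of a logit

**Lemma C.2.** On an enlarged probability space there are i.i.d. standard Gaussians $Z_i$, independent of $W,w$ and all the tuples in (F2), and a random number $\varsigma_N\to\varsigma$, with the following property. Define $u_i,v_i$ by (2), using expert $i$'s initial variables, $Z_i$ and $\varsigma_N$. Then

$$
\psi_i(k+1)-\psi_i(k)=\eta\,\big[u_i+v_im_i(k)+r_i(k)+e_i'(k)\big],
$$

where

$$
|r_i(k)|\le C|b_i|\sum_{\nu\ne1}|m_{i\nu}(k)-\bar m_{i\nu}|,\qquad
\sum_{i\in B}e_i'(k)^2\le CMt^{1.2}\quad\text{for all }|B|\le t^{2/3}M. \tag{9}
$$

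*Proof.* Let $\gamma(k)=\sum_\nu y_\nu(x_1\cdot x_\nu)m_\nu(k)j_\nu$, and define $\bar\gamma$ in the same way with $\bar m_\nu$. Put $\varsigma_N=|\bar\gamma|/\sqrt M$, which tends to $\varsigma$ in probability. A superscript $\psi$ selects the router coordinates.

Insert (6) into $\psi_1=Qh_1/\sqrt N$. The product of the two increments has norm $O(\eta^2\sqrt N)$. Lemma C.1 and (F2) therefore give

$$
\frac{\psi_1(k+1)-\psi_1(k)}\eta=\kappa^{-1/2}\Big[\lambda_Q\gamma(k)+\lambda_W\frac{AA^\top}N\gamma(k)\Big]^\psi+O(t^{0.6}\sqrt N) \tag{10}
$$

in Euclidean norm. We split $\gamma(k)=\bar\gamma+d(k)$.

*The changing part.* The vector $d(k)$ has at most $Ct^{2/3}M$ nonzero coordinates, and $|d(k)|\le Ct^{0.3}\sqrt M$ by (F3). Apply (7) to its support together with the router rows of $B$. On those rows, $AA^\top d(k)/N$ differs from $d(k)$ by at most $Ct^{0.6}\sqrt M$.

*The initial part.* Let $\Pi$ project onto the span of $h_1,\dots,h_P$. Write $A=A\Pi+\tilde A(I-\Pi)$, where $\tilde A$ is standard Gaussian and independent of $(W,A\Pi,V,w)$. These four variables determine $\bar\gamma$. We have

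$$
AA^\top=\tilde A\tilde A^\top+A\Pi A^\top-\tilde A\Pi\tilde A^\top .
$$

Each block of $\bar\gamma$ is a bounded linear function of the centered vector $b_i$. Thus $\mathbb E[|\Pi A^\top\bar\gamma|^2\mid W,A,w]\le C\|A\Pi\|_F^2\le CN$. Also $|\Pi\tilde A^\top\bar\gamma|=O_{\mathbb P}(\sqrt N)$, since $\Pi$ has rank at most $P$. The last two terms therefore contribute $O_{\mathbb P}(1)$ to $AA^\top\bar\gamma/N$.

Let $\hat\gamma=\bar\gamma/|\bar\gamma|$, or any unit vector if $\bar\gamma=0$. The vector $\zeta=\tilde A^\top\hat\gamma$ is standard Gaussian and is conditionally independent of $(I-\hat\gamma\hat\gamma^\top)\tilde A$. Hence

$$
\tilde A\zeta=|\zeta|^2\hat\gamma+|\zeta|\,(I-\hat\gamma\hat\gamma^\top)Z
$$

for a standard Gaussian vector $Z$ independent of $(W,A\Pi,V,w)$. Since $|\zeta|=\sqrt N+O_{\mathbb P}(1)$,

$$
AA^\top\bar\gamma/N=\bar\gamma+\sqrt\kappa\,\varsigma_NZ+O_{\mathbb P}(1)
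$$

in Euclidean norm.

Substitute both parts into (10), noting that $t^{0.6}\sqrt N\to\infty$. The velocity of logit $i$ is $\chi\gamma_i(k)^\psi+\lambda_W\varsigma_NZ_i+e_i'(k)$, where $Z_i$ is the router coordinate of $Z$. Replacing $m_{i\nu}(k)$ by $\bar m_{i\nu}$ for $\nu\ne1$ leaves the remainder $r_i(k)$. ∎

### C.4 Reduction to the experts near the threshold

Set

$$
X_i(k)=\frac{\psi_i(k)-q}t,\qquad T(k)=\frac{\tau(k)-q}t,\qquad \omega=\frac1{tM},\qquad \bar\varepsilon=\frac\varepsilon t .
$$

Then (5) holds with $e_i=r_i+e_i'$. We take $G$ independent of the enlarged probability space of Lemma C.2.

**Lemma C.3.** There is a set $I$ of experts, independent of $k$, on which (H1)–(H3) hold in probability, with $(u,v)$ as in (2). Every expert outside $I$ keeps its initial mask at all steps, also after the perturbation, and satisfies $|X_i(k)-T(k)|>1$.

*Proof.* Let $\Xi_i=(\xi_{i1},\dots,\xi_{iP},b_i,Z_i,G_i)$. Let $\Xi$ have the limiting law of this tuple, conditioned on $\psi_1=q$. Suppose $\Psi(x,\Xi)$ has polynomial growth, is continuous almost everywhere for $dx\otimes\mathrm{law}(\Xi)$, and vanishes unless $|x|\le C(1+|b|+|Z|+|G|)$. Then

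$$
\omega\sum_i\Psi(X_i(0),\Xi_i)\to p\,\mathbb E\int\Psi(x,\Xi)\,dx . \tag{11}
$$

Indeed, given $W,w$, the summands are i.i.d. The mean converges by the substitution $\psi_1=q+tx$, and the variance is $O(\omega)$. The indicators in (2) are admissible, because $\psi_\nu$ has a density given $\psi_1$ for every $\nu\ne1$.

*Exceptional experts.* Choose $a_i=C(|b_i|+|Z_i|)+|G_i|$ to dominate $|u_i|+|v_i|+|r_i(k)|+|G_i|$. Let $E_i'=n^{-1}\sum_{k<n}|e_i'(k)|$. Both $X_i(k)$ and $X_i(k)+\bar\varepsilon G_i$ lie within $a_i+E_i'$ of $X_i(0)$.

By Minkowski's inequality, $E'$ satisfies the second bound in (9). Thus $I_1=\{i:E_i'>1\}$ has at most $CMt^{1.2}$ elements, and (F3) gives

$$
\omega\sum_{i\in I_1}(1+a_i^2+E_i'^2)\le Ct^{0.08}\to0. \tag{12}
$$

*Verification of (H1).* By (F2), $T(0)\to0$ and $\omega(\#\{X_i(0)>0\}-K)\to0$. Fix $C_0>1+\mathbb Ea$. By (11),

$$
\omega\big(\#\{i:X_i(0)>C_0-1-a_i\}-K\big)\to p\,\mathbb E(a+1-C_0)<0.
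$$

With (12), fewer than $K$ positions exceed $C_0$ at any step. Symmetrically, more than $K$ are at least $-C_0$. So the original and perturbed thresholds both lie in $[-C_0,C_0]$.

*Verification of (H2).* Take

$$
I=\{i:|X_i(0)|\le C_0+1+a_i+\max(1,E_i')\}.
$$

Experts outside $I$ have the stated properties, so the number of active experts in $I$ is constant. Equations (11) and (12), with $\varsigma_N\to\varsigma$, give (H2) for $R=C_0+2+a$. They also give

$$
\omega\sum_{i\in I}(1+X_i(0)^2+a_i^2)\le C. \tag{13}
$$

*Verification of (H3).* Since $|I|\le CtM$, (9) gives $\omega\sum_Ie_i'(k)^2\le Ct^{0.2}$.

If $m_{i\nu}(k)\ne\bar m_{i\nu}$, then either this logit has moved by more than $t^{1/3}$, or it started within $2t^{1/3}$ of $q$. The first case covers at most $Ct^{4/3}M$ experts. By (F3), they contribute at most $Ct^{0.2}$ to $\omega\sum|b_i|^2$.

For the second case and $\nu\ne1$, apply (11) with the cutoff $|\psi_\nu-q|\le\delta$, use (12), and let $\delta\downarrow0$. The contribution within $I$ tends to zero, and this bound does not depend on $k$. Hence $\max_k\omega\sum_Ir_i(k)^2\to0$. ∎

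## D Analysis of the Threshold Dynamics

We prove Result 3. It suffices to prove it along a further subsequence of every subsequence.

### D.1 Compactness

Define the cumulative activity $S_i(s)=\int_0^sm_i(\lfloor ns'\rfloor)\,ds'$. These paths lie in the compact set of nondecreasing $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. Along a subsequence,

$$
\omega\sum_i\delta_{(X_i(0),u_i,v_i,S_i)}\to\Lambda
$$

weakly, where $\Lambda$ has marginal $\Lambda_0$. Associate to $(x,u,v,S)$ the path $X(s)=x+us+vS(s)$.

Put $E_i=n^{-1}\sum_{k<n}|e_i(k)|$. By (H3), $\omega\sum_iE_i^2\to0$. Every point of $\operatorname{supp}\Lambda$ is therefore a limit of particles with $E_i\to0$, and the positions of those particles converge uniformly to $X$.

A higher particle is always at least as active as a lower one. Thus two support points satisfy $S'\ge\hat S'$ almost everywhere on $\{X>\hat X\}$.

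*No gap opens near the threshold.* Fix $(u,v)$ in the support of its law, with $v<0$. Every $x$ with $|x|\le C_0+1+\max(|u|,|u+v|)$ is the starting point of a support point of this type. The distance between two such paths cannot increase, because the higher one is more active and $v<0$.

Consequently $X(s)$ is a $1$-Lipschitz function of $x$. Its values at the two endpoints show that its range covers $[-C_0-1,C_0+1]$. The law of $X(s)$ under $\Lambda$ therefore charges every open subinterval of this range.

*The threshold converges.* The active mass tends to $\bar K=\Lambda_0(x>0)$. If $k/n\to s$, every limit point $\theta$ of $T(k)$ satisfies

$$
\Lambda(X(s)>\theta)\le\bar K\le\Lambda(X(s)\ge\theta).
$$

Since there is no gap, only one $\theta\in[-C_0,C_0]$ satisfies this. Call it $\bar T(s)$. As the sequence $k/n\to s$ was arbitrary, $\bar T$ is continuous and the convergence is uniform. We have $\bar T(0)=0$ and

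$$
S'=1\ \text{on}\ \{X>\bar T\},\qquad S'=0\ \text{on}\ \{X<\bar T\},\qquad \int S(s)\,d\Lambda=s\bar K . \tag{14}
$$

### D.2 The threshold moves at constant speed

Let $c^+$ and $c^-$ be the supremum and infimum of $\bar T(s)/s$ on $(0,1]$. For now they may be infinite. Write

$$
J(c')=(u-c')_+-(c'-u-v)_+ .
$$

Fix a real number $c'<c^+$. The maximum $\ell$ of $\bar T(s)-c's$ is positive and is attained at some $s_*>0$. Put $Y(s)=X(s)-\ell-c's$. Then $S'=1$ wherever $Y>0$. For $j=0,1$, define

$$
d_j=u+jv-c',\qquad \theta_j=\ell-d_js_*=\bar T(s_*)-(u+jv)s_* .
$$

Thus $Y'=d_0+vS'$ and $|\theta_j|\le R$.

Let $\hat m=\limsup_{\delta\downarrow0}(S(s_*)-S(s_*-\delta))/\delta$. By (14) and the reverse Fatou lemma,

$$
\int\big(\hat m-\mathbf 1\{x>0\}\big)\,d\Lambda\ge0. \tag{15}
$$

Also, $\hat m>0$ requires $Y(s_*)\ge0$. We bound $\hat m$ in three cases.

*Case 1: $v\le0$ and $d_1\ge0$.* Since $Y'\le d_0$, we have $\hat m\le\mathbf 1\{x\ge\theta_0\}$.

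*Case 2: $v\le0$ and $d_1<0$.* The path $Y$ has slope $d_1$ while positive, so $Y(s)\le\max(0,x-\ell+d_1s)$. If $x<\theta_1$, then $Y\le0$ near $s_*$. If also $\hat m>0$, then $Y(s_*)=0$. This forces $x\ge\theta_0$, and the backward difference quotients of $Y$ give $d_0+v\hat m\ge0$. Hence

$$
\hat m\le\mathbf 1\{x\ge\theta_1\}+\frac{(d_0)_+}{|v|}\,\mathbf 1\{\theta_0\le x<\theta_1\},
$$

where the second term is absent if $v=0$.

*Case 3: $v>0$.* Since $Y'\le d_1$, the inequality $\hat m>0$ forces $x\ge\theta_1$. It also forces a first time $s\le s_*$ at which $X(s)\ge\bar T(s)$. Until then the velocity is $u$. So either $x\ge0$, or $s>0$ and $x+us\ge c^-s$. Hence

$$
\hat m\le\mathbf 1\{x\ge\theta_1,\ x\ge-(u-c^-)_+s_*\}.
$$

Each of the three upper bounds is nonnegative and equals $1$ for $x>R$. After inserting them into (15), we may therefore extend the $x$-integral to the whole line. Cases 1 and 2 both give $s_*J(c')-\ell$. Dropping $-\ell$ and dividing by $s_*$ yields

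$$
0\le\mathbb E[J(c');v\le0]+\mathbb E\big[\min\{u+v-c',(u-c^-)_+\};v>0\big]. \tag{16}
$$

The right side tends to $-\infty$ as $c'\to\infty$. So $c^+$ is finite, and (16) also holds at $c'=c^+$.

The reflection $(X,m,u,v)\mapsto(-X,1-m,-u-v,v)$ preserves our assumptions. It shows that $c^-$ is finite and that

$$
0\le-\mathbb E[J(c^-);v\le0]+\mathbb E\big[\min\{c^--u,(c^+-u-v)_+\};v>0\big]. \tag{17}
$$

For real $a,a'$ we have $\min(a',a_+)+\min(-a,(-a')_+)\le0$. This is checked separately for $a\ge0$ and $a<0$. Apply it with $a=u-c^-$ and $a'=u+v-c^+$. Adding (16) and (17) then gives

$$
\mathbb E[J(c^+)-J(c^-);v\le0]\ge0 .
$$

When $v\le0$, the function $J$ is strictly decreasing, and $\mathbb P(v<0)>0$. Thus $c^+=c^-$. The two minima in (16) and (17) now equal $J(c^+)$ and $-J(c^+)$, so $\mathbb EJ(c^+)=0$.

The function $\mathbb EJ$ is continuous and strictly decreasing from $+\infty$ to $-\infty$. Equation (3) therefore has exactly one solution, and $\bar T(s)=cs$. This proves item 1.

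### D.3 The limiting trajectories

From now on let $Y(s)=X(s)-cs$ and $Y_i(k)=X_i(k)-ck/n$. The slope of $Y$ is $u-c$ below zero and $u+v-c$ above zero. On $\{Y=0\}$ it lies between these values. Both values are nonzero almost surely, which leaves three possibilities.

- If the two slopes have the same sign, $Y$ is strictly monotone.
- If $u<c<u+v$, a path with $x\ne0$ never reaches zero.
- If $u+v<c<u$, the path reaches zero at the first $s$ with $(x,u,v)\in\mathcal C_s$ and stays there. From then on $S'=m^*$.

At a fixed $s$, therefore, $Y(s)\ne0$ almost everywhere outside $\mathcal C_s$. Integrating in $x$ gives

$$
\Lambda_0(\mathcal C_s)=\alpha s,\qquad \int_{\mathcal C_s}m^*\,d\Lambda_0=\beta\alpha s,\qquad \Lambda(Y(s)>0)+\beta\alpha s=\bar K+ps\,\mathbb EJ(c)=\bar K .
$$

The boundary of $\mathcal C_s$ is $\Lambda_0$-null. The active mass outside $\mathcal C(k)$ thus converges to $\Lambda(Y(s)>0)$, and conservation of active mass proves item 2.

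Let $s_i$ be the time at which particle $i$ enters the sets $\mathcal C_s$. Up to $o(1)$, the sum in item 3 is

$$
\omega\sum_{i\in\mathcal C(n)}v_i\big[S_i(1)-S_i(s_i)-m_i^*(1-s_i)\big].
$$

The summand is a function of $(x,u,v,S)$ with linear growth that is continuous and zero $\Lambda$-almost everywhere. This proves item 3. The same reasoning, with $\omega\sum_iE_i\to0$, gives

$$
\omega\sum_{i\in\mathcal C(n)}\ \max_{k:\,i\in\mathcal C(k)}|Y_i(k)|\to0. \tag{18}
$$

### D.4 Concentration down to the step size

Equation (18) has no rate, so it does not imply item 4. We obtain the finer bound by tracking pairwise distances.

Let $\vartheta(0)=0$ and $\vartheta'(y)=\max(-1,\min(1,y/\bar\varepsilon))$. Then $0\le\vartheta(y)\le|y|$ and

$$
\vartheta(y+\delta)\le\vartheta(y)+\vartheta'(y)\delta+\frac{\delta^2}{2\bar\varepsilon}. \tag{19}
$$

Fix $L\ge1$. Define weights $\varpi_i=\min(L,1/|v_i|)$ and the nondecreasing function

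$$
\mathcal R_k(y)=\omega\sum_{j\in\mathcal C(k)}\varpi_j\,\vartheta'(y-X_j(k)).
$$

Since $\int_{\mathcal C_1}|v|^{-1}d\Lambda_0\le p$, we have $|\mathcal R_k|\le p+o(1)$. The constant $p$ does not depend on $L$.

For each ordered pair $i,j\in\mathcal C(n)$, apply (19) to $X_i-X_j$. Sum over the steps at which both particles belong to $\mathcal C(k)$, multiply by $\omega^2\varpi_i\varpi_j$, and sum over pairs.

The initial values of $\vartheta$ contribute $o(1)$ by (18), and the final values are nonnegative. The quadratic terms total $O(L^2/(n\bar\varepsilon))=o(1)$. Since $\vartheta'$ is odd, we obtain

$$
\omega\sum_{k<n}\sum_{i\in\mathcal C(k)}\varpi_i\,\big(Y_i(k+1)-Y_i(k)\big)\,\mathcal R_k(X_i(k))\ge-o(1). \tag{20}
$$

On $\mathcal C(k)$,

$$
n\big(Y_i(k+1)-Y_i(k)\big)=|v_i|\,(m_i^*-m_i(k))+e_i(k).
$$

The errors $e_i$ contribute $o(1)$ to (20), and $\varpi_i|v_i|=1$ unless $|v_i|<1/L$. By item 2 and bounded convergence, the average over $k$ of $|\omega\sum_{\mathcal C(k)}(m_i(k)-m_i^*)|$ tends to zero. We may therefore subtract $\mathcal R_k(T(k))$, which gives

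$$
\limsup\ \frac\omega n\sum_{k<n}\sum_{i\in\mathcal C(k)}(m_i(k)-m_i^*)\big[\mathcal R_k(X_i(k))-\mathcal R_k(T(k))\big]\le p\,\Lambda_0\big(\mathcal C_1\cap\{|v|\le1/L\}\big). \tag{21}
$$

Every summand is nonnegative, because selection follows the order of the positions.

Fix $\delta\in(0,1/2)$. Let $O_k$ consist of the particles $i\in\mathcal C(k)$ with

$$
\delta\le m_i^*\le1-\delta,\qquad |v_i|\le1/\delta,\qquad X_i(k)>T(k)+\bar\varepsilon .
$$

If $i,j\in O_k$ and $X_j(k)\le X_i(k)$, then $\vartheta'(X_i(k)-X_j(k))-\vartheta'(T(k)-X_j(k))\ge1$. The average in (21) is thus at least

$$
\frac{\delta^2}{2n}\sum_{k<n}(\omega|O_k|)^2 .
$$

This expression does not involve $L$. Letting $L\to\infty$ in (21) shows that it tends to zero. Particles below $T(k)-\bar\varepsilon$ are treated symmetrically. The mass excluded by the conditions involving $\delta$ vanishes as $\delta\downarrow0$. This proves item 4.

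### D.5 Persistent switching

Among masks with the given number of ones, $m(k)$ maximizes the inner product with $Y(k)$. Hence $\langle m(k+1)-m(k),Y(k)\rangle\le0$. Summation by parts gives

$$
\begin{aligned}
&\omega\sum_{k<n}\langle m(k+1)-m(k),\,Y(k+1)-Y(k)\rangle\\
&\qquad\ge\omega\Big[\langle m(n),Y(n)\rangle-\langle m(0),Y(0)\rangle-\sum_{k<n}\langle m(k),Y(k+1)-Y(k)\rangle\Big].
\end{aligned} \tag{22}
$$

The masks are binary, so $m_i(u_i+v_im_i-c)=(u_i+v_i-c)m_i$. By item 1, (H2) and (H3), the right side of (22) converges to

$$
\int\big[Y(1)_+-x_+-(u+v-c)S(1)\big]\,d\Lambda .
$$

The time spent above the threshold cancels in this integrand. What remains is

$$
\int_0^1\!\!\int_{\mathcal C_s}(c-u-v)\,m^*\,d\Lambda_0\,ds=\frac p2\,\mathbb E[(c-u-v)(u-c);\mathcal S]>0 .
$$

By Cauchy–Schwarz, the square of the left side of (22) is at most

$$
\Big(\frac\omega n\sum_{k<n}\#\{i:m_i(k+1)\ne m_i(k)\}\Big)\Big(\frac\omega n\sum_{k<n}\sum_i\big(u_i-c+v_im_i(k)+e_i(k)\big)^2\Big).
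$$

The upper limit of the second factor is bounded in terms of $\Lambda_0$. This proves item 5 and completes the proof of Result 3. ∎

## E Proofs of Results 1 and 2

### E.1 Nondegeneracy, threshold and condensate

Consider the vector whose squared norm defines $\varsigma^2$. No other input is parallel to $x_1$, so almost every point of the hyperplane $\psi_1=q$ avoids all the other hyperplanes $\psi_\nu=q$. At almost every such point the vector jumps by $y_1\nabla_\xi F(\xi_1,b)\ne0$. Hence $\varsigma>0$.

It follows that $u$ and $u+v$ have no atoms, and that $u$ has full support given $v$. The variable $v$ is symmetric and almost surely nonzero. Thus $\mathbb P(\mathcal S)>0$, which gives $\alpha>0$ and $0<\beta<1$.

By Lemma C.3, every subsequence has a further subsequence along which (H1)–(H3) hold almost surely. The conclusions of Result 3 therefore hold in probability for the network. Item 1 gives part (a). Items 2 and 4 give part (b), since $n\bar\varepsilon=\varepsilon/\eta\to\infty$ and $\bar\varepsilon\to0$.

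### E.2 Switching and feature updates

The bounds on mask changes follow from item 5 and $|I|\le CtM$.

Let $\varrho_i=\sigma(\psi_{i1})\varphi(z_{i1})$. By Lemma C.1, $o(k)$ is within $Ct$ in RMS norm of $M^{-1/2}\sum_im_i(k)V_i\varrho_i$. Masks change only inside $I$, so (7) gives

$$
\|o(k+1)-o(k)\|_{\rm RMS}=(1+o(1))\Big(t\,\omega\sum_{i:\,m_i(k+1)\ne m_i(k)}|\varrho_i|^2\Big)^{1/2}+O(t).
$$

The $\varrho_i$ are bounded, which proves the upper bound.

For the lower bound, recall that $\varphi\ne0$ almost everywhere. By (11) and (12), we can choose $\delta>0$ such that $\omega\#\{i\in I:|\varrho_i|<\delta\}$ is less than half the constant in item 5. The remaining switches give a mean squared update of at least $t/C$.

Finally, the changes in $\xi_1$ and $b$ alter $f$ by at most $Ct$. Mask changes alter it by at most $CM^{-1}\sum_I|b_i|\le Ct$, by (13). This proves part (c).

### E.3 Small noise

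Work at step $k=k_s$. Apply item 4 with the window $(\bar\varepsilon/n)^{1/2}$, which is much larger than $1/n$ and much smaller than $\bar\varepsilon$. Apart from mass $o_{\mathbb P}(1)$, the perturbed positions in $\mathcal C(k)$ equal

$$
T(k)+\bar\varepsilon\,(G_i+o(1)).
$$

The noise is independent of the trajectory and of the triples $(X_i(0),u_i,v_i)$. These triples determine $\mathcal C(k)$, since $|c|\le C_0$ implies that every expert with a triple in $\mathcal C_1$ belongs to $I$. By item 2 and (13), for every real $y$,

$$
\omega\,\#\{i\in I:X_i(k)+\bar\varepsilon G_i>T(k)+\bar\varepsilon y\}\to\bar K+\alpha s\,\big(\mathbb P(G_1>y)-\beta\big).
$$

The perturbed threshold is therefore $T(k)+\bar\varepsilon(q_\beta+o_{\mathbb P}(1))$, where $\mathbb P(G_1>q_\beta)=\beta$. Apart from vanishing mass,

$$
\tilde m_i(k)=m_i(k)\ \text{outside}\ \mathcal C(k),\qquad \tilde m_i(k)=\mathbf 1\{G_i>q_\beta\}\ \text{on}\ \mathcal C(k).
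$$

Chebyshev's inequality in $G$ now gives the first limit in part (d). It also gives

$$
\omega\sum_{i\in I}v_i\,(m_i(k)-\tilde m_i(k))=\omega\sum_{i\in\mathcal C(k)}v_i\,(m_i(k)-\beta)+o_{\mathbb P}(1). \tag{23}
$$

By (13), the error in (23) is bounded uniformly in $k$. We may therefore average over $k$. By item 3, the average of the right side tends to

$$
\int_0^1\!\!\int_{\mathcal C_s}v\,(m^*-\beta)\,d\Lambda_0\,ds=\frac p2\,\mathbb E[v^2(\beta-m^*);\mathcal S].
$$

It remains to relate (23) to the prediction. Perturbing the gate values costs $O(\varepsilon)=o(t)$. On $I$, replacing $\xi_{i1}(k)$ and $b_i(k)$ by their initial values costs $O(t^{3/2})$, by Lemma C.1, (13) and Cauchy–Schwarz. Also $F=(1+e^\psi)\partial_\psi F$ and $\psi_{i1}=q+tX_i(0)$. Uniformly in $k$, we obtain

$$
\frac{y_1(f(k)-\tilde f(k))}t=\frac{\sqrt\kappa\,(1+e^q)}\chi\,\omega\sum_{i\in I}v_i\,(m_i(k)-\tilde m_i(k))+o(1).
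$$

This proves the second limit in part (d).

For the sign of $\Gamma$, let $\lambda_W$ and the overlaps tend to zero. Then $u\to0$ in $L^2$, and the limiting $v$ is symmetric, atomless and unbounded. At $u=0$, equation (3) gives $c<0$, so $\mathcal S=\{v<c\}$ and $m^*=|c|/|v|$. Hence

$$
\mathbb E[v^2(\beta-m^*);\mathcal S]=|c|\,\frac{\mathbb P(\mathcal S)\,\mathbb E[v^2;\mathcal S]-\mathbb E[|v|;\mathcal S]^2}{\mathbb E[|v|;\mathcal S]}>0
$$

by the strict Cauchy–Schwarz inequality. The root of (3) depends continuously on $(u,v)\in L^2$, and the boundary of $\mathcal S$ has probability zero in this limit. The expression is therefore positive for all sufficiently small $\lambda_W$ and overlaps. This completes the proof of Result 1. ∎

### E.4 Fixed horizons

Take $c_1=\alpha\beta(1-\beta)/400$. Suppose the first assertion of Result 2 fails for horizons $t_j\to0$. For each $j$, choose a failing term with $N\ge t_j^{-3}$ and $\eta\le t_j^4$. With $\varepsilon=\sqrt\eta$, these terms satisfy the assumptions of Result 1. Since $\mathbb P(s\ge1/200)>0.99$, parts (b) and (c) give a contradiction.

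Now fix $t\le t_0$. On the event in Result 2, the logits of ranks $K-\lceil c_1tM\rceil+1$ and $K+\lceil c_1tM\rceil$ differ by at most $2\sqrt\eta$. By dominated convergence, the conditional probability of this event fails to tend to zero for a set of $s$ of measure at least $0.99$.

Take such an $s$ at which the empirical laws converge, and suppose $\pi_s((\tau,\infty))=\rho$ for some $\tau$. Choose $\delta>0$ with

$$
\pi_s((\tau+2\delta,\infty))>\rho-c_1t/2 .
$$

We also have $\pi_s([\tau+\delta,\infty))\le\rho$. By weak convergence, with probability tending to one, the first of the two ranked logits exceeds $\tau+2\delta$ and the second is below $\tau+\delta$. Their difference then exceeds $\delta$, contradicting the choice of $s$.

The case $\pi_s([\tau,\infty))=\rho$ follows by reflection. This proves Result 2. ∎
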